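# How Far Can Tuning Take ExtraPAGE? Tight Complexity under Bounded Stepsize Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**

ExtraPAGE [Molodtsov et al., 2025] runs the past extragradient method with the recursive PAGE estimator. For a $\mu$-strongly monotone average of $n$ operators that are $L$-Lipschitz in mean, its published oracle complexity is $\mathcal O(n^{3/2}\kappa\log\frac1\varepsilon)$, where $\kappa=L/\mu$. Whether the method can be optimal was left open. We determine what its last iterate can achieve on unconstrained problems when the stepsizes in $[0,1/L]$, the refresh times and the batch sizes follow any schedule that is independent of the sampled indices. For $\kappa\ge C\sqrt n$, $\varepsilon\le1/\kappa$ and batches of size at most $b$, the best possible complexity is

$$\Theta\Big(\min\big\{\kappa^2,\ \kappa\max\{n^{3/4}b^{-1/8},\,n^{2/3}\}\big\}\log\tfrac1\varepsilon\Big).$$

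For large $\kappa$, the exponent $3/2$ therefore drops to exactly $3/4$ with single samples and to exactly $2/3$ with unlimited batches. The optimal exponent $1/2$ is out of reach. The upper bound uses at most two positive stepsizes, and the lower bound uses one quadratic game in the plane. The lower bound extends to fully adaptive rules if the stochastic oracle may have more than $n$ outcomes while an exact evaluation still costs $n$.

## 1 INTRODUCTION

An unconstrained variational inequality (VI) asks for a point $z^*$ such that

$$\langle F(z^*),z-z^*\rangle\ge0\quad\text{for all }z\in\mathbb R^d,\qquad\text{that is,}\qquad F(z^*)=0. \tag{1}$$

We are interested in finite sums $F=\frac1n\sum_{i=1}^nF_i$. The following special case is the source of all our lower bounds.

**Example 1** (Planar game). *Let $f_i(z_1,z_2)=\frac\mu2z_1^2-\nu_iz_1z_2-\frac\mu2z_2^2$, minimized in $z_1$ and maximized in $z_2$. In the complex coordinate $z=z_1+\mathrm iz_2$, the operator $(\partial_1f_i,-\partial_2f_i)$ is $F_i(z)=(\mu+\mathrm i\nu_i)z$. Every $F_i$ is $\mu$-strongly monotone, and $z^*=0$.*

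Molodtsov et al. [2025] proposed ExtraPAGE for (1). It combines the single-call extragradient method [Korpelevich, 1976, Popov, 1980] with the SARAH/PAGE estimator [Nguyen et al., 2017, Li et al., 2021], and it stores no reference point. With the stepsize $1/(30Ln^{3/2})$ they proved the complexity $\mathcal O(n^{3/2}\kappa\log\frac1\varepsilon)$. This exceeds the $\mathcal O(n\kappa\log\frac1\varepsilon)$ of full-batch extragradient. They named two directions for further work: establishing optimality of the method, and studying adaptive stepsizes.

We keep their update and let its parameters change at every iteration. We then ask for the best complexity that such tuning can give.

### BRIEF LITERATURE REVIEW

• **Unbiased variance reduction for VIs.** Palaniappan and Bach [2016] obtained $\mathcal O((n+\kappa^2)\log\frac1\varepsilon)$ with forward steps. Alacaoglu and Malitsky [2022] reached $\mathcal O((n+\sqrt n\kappa)\log\frac1\varepsilon)$ with an extragradient method that pulls the iterate toward an SVRG reference point. Han et al. [2021] proved essentially matching lower bounds for a general class of incremental methods. Such general bounds cannot separate ExtraPAGE from the optimal methods.

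• **Recursive estimators for VIs.** Beznosikov and Gasnikov [2023] and Cai et al. [2024] analyze SARAH and PAGE under cocoercivity. Apart from ExtraPAGE itself, the closest work is that of Tran-Dinh and Nguyen-Trung [2026]. For a constant-step forward-reflected method under a weak Minty condition, they prove the residual complexity $\mathcal O(n^{3/4}\varepsilon^{-2})$ with SARAH and $\mathcal O(n^{2/3}\varepsilon^{-2})$ with unbiased estimators (see also Tran-Dinh [2025]). These are upper bounds for a different problem class.

• **Stepsize design.** Schedules alone accelerate gradient descent [Altschuler and Parrilo, 2025] and deterministic extragradient on biaffine games [Wu et al., 2026]. Those schedules use long steps, whereas ours never exceed $1/(20L)$. Hsieh et al. [2020] counter stochastic noise by making extrapolation steps larger than update steps, an idea related to our damping runs. Planar rotations are standard hard instances for deterministic extragradient [Golowich et al., 2020, Wu et al., 2026].

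### CONTRIBUTIONS

All results concern the last iterate on unconstrained strongly monotone problems.

- *A faster schedule.* Single-sample ExtraPAGE can be scheduled to need $\widetilde{\mathcal O}(n+n^{3/4}\kappa)$ oracle calls. With batches this becomes $\widetilde{\mathcal O}(n+n^{2/3}\kappa)$ (Theorem 1).
- *A matching lower bound.* For $\kappa\ge C\sqrt n$, $\varepsilon\le1/\kappa$ and every batch limit, our schedules are optimal up to a constant among all sample-independent schedules with stepsizes in $[0,1/L]$. We also give a lower bound for larger stepsize caps (Theorem 2, Corollary 1).
- *Adaptive rules.* The lower bound persists for rules that adapt at restarts. It persists for arbitrary adaptive rules if the oracle may have more than $n$ outcomes (Theorem 3).

### SETUP

**Notation.** Norms are Euclidean, $\kappa=L/\mu$, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. We write $y^t$ for the extrapolated point, which Molodtsov et al. denote by $z^{t+1/2}$. We use their two assumptions.

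**Assumption 1** (Lipschitzness). *For all $z,z'$, we have $\mathbb E_iF_i(z)=F(z)$ and $\mathbb E_i\|F_i(z)-F_i(z')\|^2\le L^2\|z-z'\|^2$.*

**Assumption 2** (Strong monotonicity). *For all $z,z'$, we have $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$.*

An evaluation of $F_i$ costs $1$ and an evaluation of $F$ costs $n$. Indices are sampled independently. They are uniform on $\{1,\dots,n\}$ everywhere except in Theorem 3(b).

## 2 ALGORITHMS AND CONVERGENCE ANALYSIS

**Algorithm 1** ExtraPAGE with a schedule

1. Set $y^{-1}=z^0$ and $G^{-1}=F(z^0)$, at cost $n$.
2. For $t=0,\dots,T-1$:
   - Set $y^t=z^t-\gamma_tG^{t-1}$.
   - Either *refresh*, setting $G^t=F(y^t)$ at cost $n$, or draw $b_t\ge1$ indices and, at cost $2b_t$, set
   $$G^t=G^{t-1}+\frac1{b_t}\sum_{j=1}^{b_t}\big(F_{i_{t,j}}(y^t)-F_{i_{t,j}}(y^{t-1})\big).$$
   - Set $z^{t+1}=z^t-\gamma_tG^t$.
3. Output $z^T$.

A *$(\Gamma,b)$-schedule* consists of a horizon $T$, the refresh times, stepsizes $\gamma_t\in[0,\Gamma/L]$ and batch sizes $b_t\le b$, where $b=\infty$ is allowed. It may be random, provided it is independent of the sampled indices.

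The original method has constant $\gamma_t$, $b_t=1$ and coin-flip refreshes. The stepsizes $0,\gamma,0,\gamma,\dots$ give the two-call extragradient method with two estimator updates per step, so that variant is covered too.

**Upper bound.** A *run* $(m,\gamma,b_0)$ is one refresh with stepsize zero, followed by $m$ recursive iterations with stepsize $\gamma$ and batch size $b_0$. The refresh restores the initialization of Algorithm 1 at the current point. We may therefore number the iterates of a run $z^0,\dots,z^m$ and condition on $z^0$. A run is *admissible* if

$$0<\gamma L\le\tfrac1{20},\qquad m\gamma^2L^2\le\tfrac{b_0}{400}.$$

Its effect is governed by $Q=\gamma^2\sum_{t=0}^{m-1}\mathbb E\|G^{t-1}\|^2$.

**Lemma 1.** *Under Assumptions 1 and 2, an admissible run satisfies*

$$\tfrac15m\gamma^2\,\mathbb E\|F(z^m)\|^2\le Q\le3m\gamma^2\|F(z^0)\|^2 .$$

*If also $\gamma\le\mu/(4L^2)$, then $Q\le2\gamma\|F(z^0)\|^2/\mu$.*

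**Lemma 2.** *Under Assumptions 1 and 2, an admissible run of total length $s=m\gamma\le1/(2\mu)$ satisfies*

$$\mathbb E\|z^m-z^*\|^2\le(1-\gamma\mu)^m\|z^0-z^*\|^2-\Big(\frac25-\frac{16s^2L^2}{b_0}\Big)Q .$$

A run with small $s$ thus gains a multiple of its final squared residual. A run with large $s$ contracts more, but loses a multiple of its initial squared residual. We place the two back to back, so that the gain pays for the loss.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Let $\kappa\ge n^{1/3}$ and $k=\lfloor\min\{\sqrt b,n^{1/3}\}\rfloor$. A cycle consists of the damping run $\big(k,\frac1{20L},k^2\big)$ followed by the coasting run $\big(n,\frac{(nk)^{1/4}}{25Ln},1\big)$. It costs at most $6n$, and after $J$ cycles*

$$\mathbb E\|z^T-z^*\|^2\le\exp\Big(-\frac{(nk)^{1/4}J}{25\kappa}\Big)\|z^0-z^*\|^2 .$$

*(b) Let $m=\lceil(400\kappa)^2\rceil$. The run $\big(m,\frac1{20L\sqrt m},1\big)$ costs $n+2m$, and after $J$ such runs*

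$$\mathbb E\|z^T-z^*\|^2\le\kappa^22^{-J}\|z^0-z^*\|^2 .$$

For $b=1$, part (a) alternates one step of order $1/L$ with $n$ steps of order $1/(Ln^{3/4})$. Part (b) recovers the familiar rate of forward methods and is included to cover small $\kappa$.

**Lower bound.** For $1\le\Gamma\le\sqrt n$, define

$$r=\min\big\{\max\{\sqrt b,\Gamma\},\,(n\Gamma)^{1/3}\big\},\qquad\tau=(n\Gamma r)^{1/4},\qquad M=\min\{\kappa,\,n/\tau\}. \tag{2}$$

The next theorem is our main result. We have not optimized its constants.

**Theorem 2.** *Let $n\ge2$, $\kappa\ge10^8\sqrt n$, $1\le\Gamma\le\sqrt n$ and $1\le b\le\infty$. There is a planar game as in Example 1, with every $F_i$ being $L$-Lipschitz, such that for every $z^0$ and every $(\Gamma,b)$-schedule of expected cost $N$,*

$$\mathbb E\|z^T-z^*\|^2\ge\exp\Big(-\frac{10^7N}{\kappa M}\Big)\|z^0-z^*\|^2 . \tag{3}$$

The game is fixed before the schedule, so knowing the problem does not help in tuning. For $\Gamma=1$ the two theorems match.

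**Corollary 1.** *Let $n\ge2$, $\kappa\ge10^8\sqrt n$ and $0<\varepsilon\le1/\kappa$. Consider the $(1,b)$-schedules that guarantee $\mathbb E\|z^T-z^*\|^2\le\varepsilon\|z^0-z^*\|^2$ under Assumptions 1 and 2. Their least expected cost is, with absolute constants,*

$$\Theta\Big(\min\big\{\kappa^2,\ \kappa\max\{n^{3/4}b^{-1/8},\,n^{2/3}\}\big\}\log\tfrac1\varepsilon\Big).$$

In particular, for $10^8\sqrt n\le\kappa\le n^{2/3}$, no $(1,\infty)$-schedule improves on the $\kappa^2$ rate that is available without any extrapolation.

**Remark 1** (Longer steps). We always have $n/\tau\ge n^{2/3}\Gamma^{-1/3}$, and $n/\tau=n^{3/4}\Gamma^{-1/2}$ when $b=1$. Hence nonnegative schedules can attain $\mathcal O(\sqrt n\kappa\log\frac1\varepsilon)$ for large $\kappa$ only if they use steps of size $\Omega(\sqrt n/L)$.

Finally, we let the parameters depend on the observations. An *epoch* is a maximal block of recursive iterations, possibly empty, together with the refresh that ends it.

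**Theorem 3.** *Take $n,\kappa,\Gamma,b$ as in Theorem 2 and an integer $N$. Consider rules that always have $\gamma_t\in[0,\Gamma/L]$, $b_t\le b$ and total cost at most $N$.*

*(a) Suppose a rule uses stepsize zero at refreshes, stops at a refresh, and fixes the parameters of each epoch at its start as an arbitrary randomized function of the history. Then (3) holds on the game of Theorem 2.*

*(b) There are a starting point $z^0\ne z^*$ and an oracle with $2N^2$ equally likely outcomes, each linear, $\mu$-strongly monotone and $L$-Lipschitz, with the following property. If a refresh is charged $n$, then every rule, with any dependence on the samples, satisfies*

$$\|z^T-z^*\|^2\ge\exp\Big(-\frac{10^7N}{\kappa M}\Big)\|z^0-z^*\|^2\quad\text{with probability at least }\tfrac78 .$$

The proof of Theorem 1 uses $n$ only as the price of a refresh, so it also holds in the model of part (b). In that model, for $\Gamma=1$ and $\varepsilon\le1/\kappa$, adaptivity gains at most a constant factor over our fixed schedules.

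## 3 DISCUSSION

Scheduling improves the published bound for single-sample ExtraPAGE by a factor $n^{3/4}$ on ill-conditioned problems, which brings it below the cost of full-batch extragradient. With steps of order at most $1/L$, a gap to the optimal rate remains. It equals $n^{1/4}$ for single samples and $n^{1/6}$ for unlimited batches. Theorem 2 shows that the gap belongs to the method, so no sharper analysis can remove it.

Several cases remain open. We do not treat rules that adapt within an epoch on a sum of exactly $n$ operators, where repeated indices might be exploited. We do not know whether Theorem 2 is tight for growing $\Gamma$. Negative stepsizes, averaged outputs and upper bounds with constraints are also outside our results.

# Supplementary Material

## A GENERAL INEQUALITIES

For vectors $x_j$, scalars $A,B\ge0$ and $c>0$,

$$\Big\|\sum_{j=1}^kx_j\Big\|^2\le k\sum_{j=1}^k\|x_j\|^2, \tag{CS}$$

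$$2\sqrt{AB}\le cA+B/c. \tag{Young}$$

If $y=z-\gamma G_-$ and $z_+=z-\gamma G$, then expanding the square gives

$$\|z_+\|^2=\|z\|^2-2\gamma\langle G,y\rangle+\gamma^2\|G-G_-\|^2-\gamma^2\|G_-\|^2. \tag{Step}$$

By Jensen's inequality, Assumption 1 makes $F$ itself $L$-Lipschitz, so $\mu\le L$. By induction it also gives all iterates finite second moments.

## B PROOFS

### B.1 THE UPPER BOUND

Fix an admissible run $(m,\gamma,b_0)$. Put

$$\Delta^t=y^t-y^{t-1},\qquad e^t=G^t-F(y^t),\qquad\xi^t=e^t-e^{t-1},$$

$$D=\sum_{t=0}^{m-1}\mathbb E\|\Delta^t\|^2,\qquad\Xi=\sum_{t=0}^{m-1}\mathbb E\|\xi^t\|^2 .$$

Here $e^{-1}=0$, and the $\xi^t$ are martingale differences with $\mathbb E\|\xi^t\|^2\le\frac{L^2}{b_0}\mathbb E\|\Delta^t\|^2$. Hence $\mathbb Ee^t=0$ and $\mathbb E\|e^t\|^2\le\Xi$. Assumption 1 also gives

$$\mathbb E\|z^{t+1}-y^t\|^2=\gamma^2\mathbb E\|G^t-G^{t-1}\|^2\le\gamma^2L^2\,\mathbb E\|\Delta^t\|^2. \tag{4}$$

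We have $\Delta^t=-\gamma G^{t-1}+(z^t-y^{t-1})$ and $z^0=y^{-1}$. Minkowski's inequality and (4) yield $\sqrt D\le\sqrt Q+\gamma L\sqrt D$. By admissibility,

$$D\le2Q,\qquad\gamma^2L^2D\le\frac Q{200},\qquad\Xi\le\frac{2L^2Q}{b_0},\qquad m\gamma^2\Xi\le\frac Q{200}. \tag{5}$$

**Proof of Lemma 1.** We use a stochastic version of the residual potential of Gorbunov et al. [2022]. Let

$$h^t=F(z^t)+e^{t-1},\qquad g^t=h^t-G^{t-1}=F(z^t)-F(y^{t-1}),\qquad\Psi_t=\mathbb E\|h^t\|^2+\mathbb E\|g^t\|^2 .$$

Then $\Psi_0=\|F(z^0)\|^2$.

Put $\tilde h=h^t+\xi^t$. Since $h^{t+1}-\tilde h=F(z^{t+1})-F(z^t)$, Assumption 2 gives $\langle h^{t+1}-\tilde h,G^t\rangle\le-\gamma\mu\|G^t\|^2$. Equivalently,

$$\|h^{t+1}\|^2\le\|\tilde h\|^2-2\gamma\mu\|G^t\|^2+\|g^{t+1}\|^2-\|G^t-\tilde h\|^2 .$$

Next, $\|g^{t+1}\|\le\gamma L\|G^t-G^{t-1}\|$ and $G^t-G^{t-1}=(G^t-\tilde h)+\xi^t+g^t$. By (CS) and $6\gamma^2L^2\le1$,

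$$2\|g^{t+1}\|^2\le\|G^t-\tilde h\|^2+\|\xi^t\|^2+\|g^t\|^2 .$$

Add the last two displays and use $\mathbb E\|\tilde h\|^2=\mathbb E\|h^t\|^2+\mathbb E\|\xi^t\|^2$. This gives

$$\Psi_{t+1}\le\Psi_t-2\gamma\mu\,\mathbb E\|G^t\|^2+2\,\mathbb E\|\xi^t\|^2. \tag{6}$$

For the upper estimate, (6) implies $\mathbb E\|G^{t-1}\|^2\le2\Psi_t\le2\Psi_0+4\Xi$. By (5), $Q\le2m\gamma^2\Psi_0+Q/50$, so $Q\le3m\gamma^2\Psi_0$.

For the lower estimate, note that $F(z^m)=h^m-e^{m-1}$. For every $t<m$,

$$\mathbb E\|F(z^m)\|^2\le2\Psi_m+2\Xi\le2\Psi_t+6\Xi\le4\,\mathbb E\|G^{t-1}\|^2+6\,\mathbb E\|g^t\|^2+6\Xi .$$

Multiply by $\gamma^2$ and sum over $t$. By (4) and (5),

$$m\gamma^2\,\mathbb E\|F(z^m)\|^2\le4Q+6\gamma^4L^4D+6m\gamma^2\Xi\le5Q .$$

For the last claim, sum (6) and use $\sum_{t<m}\mathbb E\|G^t\|^2\ge Q/\gamma^2-\Psi_0$. We obtain

$$2\mu Q/\gamma\le(1+2\gamma\mu)\Psi_0+4L^2Q .$$

If $4L^2\le\mu/\gamma$, this gives $Q\le2\gamma\Psi_0/\mu$. ∎

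**Proof of Lemma 2.** The total effect of the bias is

$$B=2\gamma\sum_{t<m}\big|\mathbb E\langle e^t,y^t\rangle\big| .$$

Since $\mathbb Ee^t=0$, any deterministic vector may be subtracted from $y^t$ in this expression. We subtract $\mathbb Ey^t$ and bound the variance of $y^t$ by monotonicity. Indeed,

$$\mathbb E\langle G^t-\mathbb EG^t,y^t-\mathbb Ey^t\rangle=\mathbb E\langle F(y^t)-F(\mathbb Ey^t),y^t-\mathbb Ey^t\rangle+\mathbb E\langle e^t,y^t\rangle\ge-\big|\mathbb E\langle e^t,y^t\rangle\big| .$$

Apply (Step) to the centered variables and sum over the iterations. By (4) and (5), for all $t<m$,

$$\operatorname{Var}z^{t+1}\le B+\frac Q{200},\qquad\operatorname{Var}y^t\le2\operatorname{Var}z^{t+1}+2\,\mathbb E\|z^{t+1}-y^t\|^2\le v:=2B+\frac Q{50}.$$

Cauchy–Schwarz and (Young) give $B\le2s\sqrt{\Xi v}\le4s^2\Xi+v/4$. Solving for $B$ and using (5),

$$B\le\frac{16s^2L^2}{b_0}Q+\frac Q{100}. \tag{7}$$

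Now apply (Step) with the origin at $z^*$. Assumption 2 and (CS) give

$$\langle F(y^t),y^t-z^*\rangle\ge\tfrac\mu2\|z^t-z^*\|^2-\mu\gamma^2\|G^{t-1}\|^2 .$$

As $1-2\gamma\mu\ge0.9$, it follows that

$$\mathbb E\|z^{t+1}-z^*\|^2\le(1-\gamma\mu)\mathbb E\|z^t-z^*\|^2-0.9\gamma^2\mathbb E\|G^{t-1}\|^2+2\gamma\big|\mathbb E\langle e^t,y^t\rangle\big|+\gamma^2L^2\mathbb E\|\Delta^t\|^2 .$$

Unroll this recursion. All weights $(1-\gamma\mu)^j$ with $j\le m$ lie in $[\frac12,1]$, because $\mu s\le\frac12$. The additive terms therefore total at most $-0.45Q+B+Q/200$, and (7) completes the proof. ∎

**Proof of Theorem 1.** (a) Both runs are admissible, and both have total length at most $1/(2\mu)$, since $k\le(nk)^{1/4}\le n^{1/3}\le\kappa$. The batch size is at most $k^2\le b$, and the cost is $2n+2k^3+2n\le6n$.

Let a cycle start at $z$, reach $z'$ after damping, and end at $z''$. The damping run has $16s^2L^2/b_0=0.04$. Lemma 2 and the lower estimate of Lemma 1 give

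$$\mathbb E\|z'-z^*\|^2\le\|z-z^*\|^2-\frac{0.36}{2000}\cdot\frac k{L^2}\,\mathbb E\|F(z')\|^2 .$$

The coasting run has $s=(nk)^{1/4}/(25L)$. Lemma 2 and the upper estimate of Lemma 1 give

$$\mathbb E\|z''-z^*\|^2\le\Big(1-\frac{\mu s}n\Big)^n\mathbb E\|z'-z^*\|^2+\frac{48}{25^4}\cdot\frac k{L^2}\,\mathbb E\|F(z')\|^2 .$$

The contraction factor lies in $[\frac{24}{25},e^{-\mu s}]$, and $\frac{24}{25}\cdot\frac{0.36}{2000}>\frac{48}{25^4}$. Hence $\mathbb E\|z''-z^*\|^2\le e^{-\mu s}\|z-z^*\|^2$. Iterating proves (a).

(b) The run is admissible, $\gamma\le\mu/(4L^2)$ and $m\gamma\mu\ge20$. By Lemma 1,

$$\mathbb E\|F(z^m)\|^2\le\frac{10}{m\gamma\mu}\|F(z^0)\|^2\le\frac12\|F(z^0)\|^2 .$$

Iterate, and use $\mu\|z-z^*\|\le\|F(z)\|\le L\|z-z^*\|$. ∎

### B.2 THE LOWER BOUND

The hard problem is a slow rotation whose components rotate fast in opposite directions. An estimator error displaces the iterate until the next refresh. We show that this displacement is substantial unless the remaining rotation angle is close to a multiple of $\pi$, and that no schedule can spend much of its length at such angles.

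**The instance.** Rescale so that $L=1$ and $\mu=1/\kappa$. From (2) and $\Gamma\le\sqrt n$,

$$\Gamma\le r\le\tau\le\sqrt n\le M,\qquad\text{and either }r^2\ge b\text{ or }r=\tau .$$

Put $\omega=10^{-3}\sqrt{\mu M}/\tau$. The relations $M\le\kappa$, $\kappa M\ge10^8n$ and $M\le n/\tau$ give, respectively,

$$\omega\tau\le10^{-3},\qquad\mu\le\omega/10,\qquad\omega^2\Gamma r\le10^{-6}\mu\tau. \tag{8}$$

Let $\lambda=\mu+\mathrm i\sqrt{\omega^2-\mu^2}$, so that $|\lambda|=\omega$. Define

$$F_i(z)=(\lambda+\mathrm i\sigma_i)z,\qquad\mathbb E_i\sigma_i=0,\qquad\mathbb E_i\sigma_i^2=\tfrac14 .$$

For even $n$, take $\sigma_i=\pm\frac12$ in equal numbers. For odd $n$, take one zero and the values $\pm\frac12\sqrt{n/(n-1)}$ in equal numbers. This is a game as in Example 1, every $F_i$ is $1$-Lipschitz, and $F(z)=\lambda z$.

Fix a deterministic $(\Gamma,b)$-schedule whose last iteration is a refresh. Put

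$$x_t=\gamma_t\lambda,\qquad\delta=\Gamma\omega\le10^{-3},\qquad u^t=G^t/\lambda-y^t .$$

Then $|x_t|\le\delta$, $u^{-1}=0$, and $u^t=0$ at every refresh. The updates read

$$y^t=z^t-x_t(y^{t-1}+u^{t-1}),\qquad z^{t+1}=z^t-x_t(y^t+u^t). \tag{9}$$

We first reduce (9) to a scalar recursion. Starting from $\theta_T=0$, define backwards in time

$$q_t=1-x_t+(1-\theta_{t+1})x_t^2,\qquad\theta_t=\frac{(1-\theta_{t+1})x_t^2-\theta_{t+1}x_t}{q_t}.$$

These numbers are deterministic. Let $w^t=(1-\theta_t)z^t+\theta_ty^{t-1}$. Then $w^0=z^0$ and $w^T=z^T$.

**Lemma 3** (Scalar reduction). *For all $t<T$ we have $|\theta_t|\le\delta$ and*

$$w^{t+1}+u^t=q_t\big[w^t+u^{t-1}+(1-\theta_t)(u^t-u^{t-1})\big]. \tag{10}$$

*Moreover, with $\alpha_t=-\arg q_t$,*

$$0\le1-|q_t|^2\le2\mu\gamma_t+2\omega^2\gamma_t^2,\qquad|1-q_t|\in[0.99,1.01]\,\omega\gamma_t,\qquad\alpha_t\in[0.9,1.1]\,\omega\gamma_t .$$

*Proof.* Write $x=x_t$ and $\chi=(1-\theta_{t+1})x^2$, and assume inductively that $|\theta_{t+1}|\le\delta$. Then $|\chi|\le0.002|x|$, which gives the bound on $|1-q_t|=|x-\chi|$. It also gives $|q_t|\ge0.99$ and $|\theta_t|\le3\delta^2\le\delta$.

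By (8), $0\le\operatorname{Re}x\le|x|/10$. Therefore $\operatorname{Re}x^2\in[-1,-0.98]\,|x|^2$ and $\operatorname{Re}\chi\in[-1.01,-0.97]\,|x|^2$. The bounds on the modulus now follow from

$$1-|q_t|^2=2\mu\gamma_t-2\operatorname{Re}\chi-|x-\chi|^2 .$$

The bounds on $\alpha_t$ follow from $-\operatorname{Im}q_t\in[0.99,1.01]\,|x|$ and $\operatorname{Re}q_t\in[0.99,1]$.

Finally, $q_t(1-\theta_t)=1-(1-\theta_{t+1})x$. Substituting (9) into the definition of $w^{t+1}$ yields

$$w^{t+1}+u^t=q_t(1-\theta_t)(z^t+u^t)+q_t\theta_t(y^{t-1}+u^{t-1}),$$

which is (10). ∎

**Lemma 4** (One epoch). *Let $\beta=1500^2/(\kappa M)$. Renumber the iterations of an epoch as $0,\dots,m$, where $m$ is the refresh, and let $K=n+2\sum_{t<m}b_t$ be its cost. Conditionally on the past,*

$$\mathbb E|w^{m+1}|^2\ge e^{-4\beta K}|w^0|^2 .$$

*Proof.* If $w^0=0$ there is nothing to prove. Otherwise, by linearity, assume $|w^0|=1$. Define

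$$P_t=q_t\cdots q_m,\qquad\phi_t=\alpha_t+\dots+\alpha_m,\qquad a_t=|q_0\cdots q_{t-1}|,\qquad S=\sum_{t=0}^m\gamma_ta_t^2 .$$

The weights $a_t$ are nonincreasing, with $a_0=1$. Also put $\Delta^t=y^t-y^{t-1}$ and $\ell_t=(\mathbb E|\Delta^t|^2)^{1/2}$.

*Step 1: an exact formula.* For $t<m$, the increment $\eta^t=u^t-u^{t-1}$ equals $\mathrm i\bar\sigma_t\Delta^t/\lambda$, where $\bar\sigma_t$ is the batch average of the $\sigma_i$. These increments are martingale differences. Since $u^{-1}=u^m=0$, we have $u^m-u^{m-1}=-\sum_{t<m}\eta^t$. Unrolling (10),

$$w^{m+1}=P_0w^0+\sum_{t<m}c_t\eta^t,\qquad c_t=(1-\theta_t)P_t-(1-\theta_m)q_m .$$

By orthogonality,

$$W:=\mathbb E|w^{m+1}|^2=|P_0|^2+V,\qquad V=\sum_{t<m}\frac{|c_t|^2\ell_t^2}{4b_t\omega^2}. \tag{11}$$

The distance from $1$ to the line $\mathbb RP_t$ is $|\sin\phi_t|$. Lemma 3 therefore gives

$$|c_t|\ge|P_t-1|-4\delta\ge|\sin\phi_t|-4\delta. \tag{12}$$

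*Step 2: the query points must move.* Since $\mathbb Eu^t=0$, (10) gives $\mathbb Ew^{t+1}=q_t\mathbb Ew^t$. Hence $|\mathbb Ew^{t+1}-\mathbb Ew^t|=|1-q_t|a_t$. On the other hand, (9) gives $z^{t+1}-y^t=-x_t(\Delta^t+u^t-u^{t-1})$, so

$$\mathbb Ew^{t+1}=\mathbb Ey^t-(1-\theta_{t+1})x_t\,\mathbb E\Delta^t\qquad(0\le t\le m).$$

Subtracting two consecutive identities bounds $|\mathbb Ew^{t+1}-\mathbb Ew^t|$ by $1.01(\ell_t+\ell_{t-1})$. Thus

$$\omega\gamma_ta_t\le1.1(\ell_t+\ell_{t-1})\qquad(1\le t\le m). \tag{13}$$

*Step 3: good and bad iterations.* Let $\rho\in[\Gamma,\tau]$. Call $t\in\{0,\dots,m\}$ *$\rho$-good* if $1\le t\le m-1$ and $|\sin\phi_t|\ge16\rho\omega$. Call it *$\rho$-bad* otherwise. Let

$$I_\rho=\{t<m:\ |c_t|\ge10\rho\omega\}.$$

If $t$ is good, then both $t$ and $t-1$ lie in $I_\rho$. This follows from (12), $\alpha_{t-1}\le1.1\delta$ and $\delta\le\rho\omega$. By (11),

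$$\sum_{t\in I_\rho}\frac{\ell_t^2}{b_t}\le\frac V{25\rho^2}. \tag{14}$$

We claim that

$$\sum_{t\ \rho\text{-bad}}\gamma_ta_t^2\le40\rho(1+\omega S). \tag{15}$$

Fix $j\le m$ and put $S_j=\sum_{t\le j}\gamma_t$. The set $\{\phi:|\sin\phi|<16\rho\omega\}$ consists of intervals of length at most $33\rho\omega$, separated by gaps longer than $3$. The sequence $\phi_0,\dots,\phi_j$ is monotone and has range at most $1.1\omega S_j$. It therefore meets at most $1+\omega S_j$ of these intervals.

The indices that fall in one interval are consecutive. Since $\phi_t-\phi_{t+1}\ge0.9\omega\gamma_t$, their stepsizes sum to at most $33\rho/0.9+\Gamma\le38\rho$. The indices $0$ and $m$ add at most $2\rho$. Hence

$$\sum_{t\le j,\ t\ \rho\text{-bad}}\gamma_t\le40\rho(1+\omega S_j).$$

Multiply this by $a_j^2-a_{j+1}^2$ for $j<m$ and by $a_m^2$ for $j=m$, then sum over $j$. These multipliers are nonnegative and sum to $1$, so we obtain (15).

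*Step 4: total length forces variance.* Take $\rho=\tau$. By $a_t\le1$, (13), Cauchy–Schwarz and (14),

$$\sum_{t\ \tau\text{-good}}\gamma_ta_t^2\le\frac{2.2}\omega\sum_{t\in I_\tau}\ell_t\le\frac{0.44\sqrt{KV}}{\omega\tau}.$$

By (15) and (8), the bad iterations contribute at most $40\tau+0.04S$ to $S$. Consequently,

$$S\le42\tau+\frac{\sqrt{KV}}{2\omega\tau}. \tag{16}$$

*Step 5: damping forces variance.* We show that

$$\omega^2\sum_{t=0}^m\gamma_t^2a_t^2\le\frac V4+\frac\mu2(\tau+S). \tag{17}$$

If $r=\tau$, the left side is at most $\omega^2\Gamma S\le10^{-6}\mu S$ by (8). Otherwise $r^2\ge b$, and we take $\rho=r$. By (13), (CS) and (14), the good iterations contribute at most

$$4.84\sum_{t\in I_r}\ell_t^2\le\frac{4.84\,bV}{25r^2}\le\frac V4 .$$

By (15) and (8), the bad iterations contribute at most $40\omega^2\Gamma r(1+\omega S)\le\frac\mu2(\tau+S)$. This proves (17).

*Step 6: the balance.* Telescoping, Lemma 3, (17) and (16) give

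$$1-|P_0|^2=\sum_{t=0}^m(1-|q_t|^2)a_t^2\le\frac V2+3\mu S+\mu\tau\le\frac V2+127\mu\tau+\sqrt{\beta KV}.$$

In the last step we used $\frac{3\mu}{2\omega\tau}=\sqrt\beta$. By (11),

$$1-W\le127\mu\tau-\frac V2+\sqrt{\beta KV}. \tag{18}$$

Since $\mu\tau\le10^{-8}$ and $\tau\le n/M\le K/M$, we have $127\mu\tau\le\min\{\frac14,\frac{\beta K}2\}$.

If $\beta K\le\frac12$, then (18) and (Young) give $W\ge1-\beta K\ge e^{-2\beta K}$.

If $\beta K>\frac12$, we may assume $W\le1$. Then (18) and $V\le W$ give $\frac34\le\sqrt W(1+\sqrt{\beta K})$. Hence

$$W\ge\frac9{32(1+\beta K)}\ge\frac3{32\beta K}\ge e^{-4\beta K},$$

because $xe^{-4x}\le\frac12e^{-2}<\frac3{32}$ for $x\ge\frac12$. ∎

**Proof of Theorem 2.** First let the schedule be deterministic, with cost $N$. Append a refresh with stepsize zero, which does not change the output. Charge its cost to the initial evaluation $G^{-1}$, so that the epoch costs sum to $N$. Applying Lemma 4 to each epoch in turn gives

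$$\mathbb E|z^T|^2\ge e^{-4\beta N}|z^0|^2,\qquad4\beta\le\frac{10^7}{\kappa M}.$$

For a random schedule, condition on the schedule and then apply Jensen's inequality to the exponential. ∎

**Proof of Corollary 1.** For $\Gamma=1$ we have $n/\tau=\max\{n^{3/4}b^{-1/8},n^{2/3}\}$, so the claimed order is $\kappa M\log\frac1\varepsilon$. Theorem 2 gives $N\ge10^{-7}\kappa M\log\frac1\varepsilon$.

For the converse, $k=\lfloor r\rfloor\ge r/2$, so Theorem 1(a) needs $\mathcal O(n+\frac n\tau\kappa\log\frac1\varepsilon)$ calls. Theorem 1(b) needs $\mathcal O((n+\kappa^2)\log\frac\kappa\varepsilon)$ calls. Take the better schedule, and use $n\le\kappa M$ and $\varepsilon\le1/\kappa$. ∎

### B.3 ADAPTIVE RULES

**Proof of Theorem 3.** (a) A refresh with stepsize zero restores the initialization of Algorithm 1. Conditionally on the history and on the choice made by the rule, the next epoch is a deterministic schedule that ends in a refresh. Lemma 4, applied to this one-epoch schedule, shows that $|z|^2$ is multiplied by at least $e^{-4\beta K}$ in conditional expectation.

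Let $N_j$ be the total cost of the first $j$ epochs and $z_{(j)}$ the iterate after them. Then $e^{4\beta N_j}|z_{(j)}|^2$ is a submartingale. There are at most $N/n$ epochs and $N_j\le N$, so optional stopping gives (3).

(b) Keep the scaling and the number $\lambda$ of Section B.2, and let $R=N^2$. Take one complex coordinate $z_\zeta$ for each sign vector $\zeta\in\{\pm1\}^R$. The oracle draws a uniform pair $(j,\pm)$ with $1\le j\le R$ and returns

$$\big(F_{(j,\pm)}(z)\big)_\zeta=\Big(\lambda\pm\frac{\mathrm i}2\zeta_j\Big)z_\zeta .$$

Each outcome is $\mu$-strongly monotone and $1$-Lipschitz, and the mean is $F(z)=\lambda z$. Let every coordinate of $z^0$ equal $1$.

The rule uses at most the first $\lfloor N/2\rfloor$ terms of the sample sequence. Their labels $j$ are distinct with probability at least $1-N^2/(8R)=\frac78$. Fix such an outcome, together with the schedule that the rule produces on it.

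Coordinate $\zeta$ of $z^T$ is the output of this fixed schedule on the planar problem, with sampled values $\sigma=\pm\zeta_j/2$. If $\zeta$ is drawn uniformly, these values are independent and uniform on $\{\pm\frac12\}$, because the labels are distinct.

The ratio $\|z^T\|^2/\|z^0\|^2$ is the average of $|z^T_\zeta|^2$ over $\zeta$. It therefore equals the mean squared output of a deterministic schedule on the planar problem started at $1$. The proof of Theorem 2 used only that the sampled values are independent with mean $0$ and variance $\frac14$. Hence this ratio is at least $e^{-4\beta N}$. ∎
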